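\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Isom}{Isom}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A short self-contained proof of the geometric--arithmetic
equivalence of crystallographic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
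A group of isometries of $\R^n$ is discrete and cocompact if and only if, in
suitable affine coordinates, it has unimodular linear parts, has rational
translation parts, and contains the integer translations with finite index.
Hou, Jiang and Tang base their symmetric fast Fourier transform on this
equivalence, which they deduce from Bieberbach's first theorem. We give a short
proof of the equivalence that does not assume Bieberbach's theorem but proves it
along the way. The main step shows that, in a discrete cocompact group, the
elements whose linear part is close to the identity commute. A smallest
nontrivial commutator would be a translation by a vector orthogonal to itself.
The argument uses no eigenvalues, no Lie theory and no induction on the
dimension.
\end{abstract}

\noindent\textbf{Key words.} crystallographic groups, arithmetic representation,
Bieberbach's theorem, commutators, translation lattices

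\smallskip
\noindent\textbf{AMS subject classifications.} 20H15, 22E40

\section{Introduction}\label{sec:intro}

Crystallographic groups are defined geometrically, as discrete groups of
Euclidean isometries with compact quotient. Computations, from the enumeration of
space groups \cite{Zassenhaus} to crystallographic Fourier transforms
\cite{TenEyck}, treat them instead as finite lists of integer matrices and
rational vectors. The agreement of these two descriptions is classical. Hou,
Jiang and Tang \cite[Theorem~2.6]{HJT} formulate it as the
\emph{geometric--arithmetic equivalence theorem} and build their symmetric fast
Fourier transform on it. Their proof quotes Bieberbach's first theorem
\cite{Bieberbach,Charlap}, which says that the translations in a crystallographic
group form a full-rank lattice of finite index. Nearly all the difficulty lies in
that theorem, so it is the part that a simpler proof has to address.

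The standard proofs of Bieberbach's theorem start from the observation that
commutators contract near the identity, and they exploit it in three ways. The
method of Frobenius \cite{FrobeniusJordan,FrobeniusMotion}, found in textbook
form in \cite{Ratcliffe}, iterates commutators until they become trivial. It then
works backwards using a lemma on the eigenspaces of unitary matrices, and it
treats the translation parts in a further step. The Lie-theoretic method
\cite{Auslander,Thurston,Gelander} passes to a connected Lie group, for instance
through the Zassenhaus neighborhood theorem, and uses the structure of solvable
or nilpotent groups. Buser \cite{Buser}, adapting ideas of Gromov, gave a direct
geometric proof; see also Vince \cite{Vince}. He splits $\R^n$ into the subspace
of maximal rotation and its complement, makes two successive minimal choices, and
compares the components of a commutator in this splitting. Oliver \cite{Oliver}
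gave an elementary account of all discrete Euclidean groups in terms of the
elements whose linear part is near the identity.

For finite linear groups there is a well-known shortcut: take an element closest
to the identity and show that it is central. This appears in the proofs of
Jordan's theorem by Tao \cite{Tao} and M\"uller \cite{Muller}, which then restrict
to eigenspaces and use induction on the dimension. In a crystallographic group
there are infinitely many elements with linear part near the identity, and their
translation parts are unbounded, so the shortcut does not apply as it stands.

In this paper we make it apply, and we remove the induction. The proof has the
following features.
\begin{itemize}
\item \textbf{Reduction to a finite set by linear algebra.}
Let $S$ be the set of elements whose linear part is within $1/2$ of the identity.
Commutation is a linear condition on matrices, so $S$ can be replaced by a finite
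subset with the same linear span.

\item \textbf{A single minimal choice.}
We minimize over commutators instead of over elements. The minimizer commutes
with $S$, so it is a translation, and one inner product shows that it is trivial.
This replaces the Frobenius lemma, the Lie theory and the orthogonal splitting in
the three methods above.

\item \textbf{A complete proof of the equivalence.}
Besides compactness and elementary linear algebra, we use only the fact that a
subgroup of $\Z^n$ is free abelian of rank at most $n$.
\end{itemize}

The statements proved here are known. In particular, the fact that $S$ consists
of translations is in \cite{Oliver,Buser}. The commutator estimate goes back to
Bieberbach and Frobenius, the covering argument in Lemma~\ref{lem:dense} and the
rescaling of translation parts are standard (compare \cite{Buser,Gelander}), and
the choice of origin is the usual averaging argument, also used in \cite{HJT}.
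Lemma~\ref{lem:central} and the final inner product are Euclidean instances of
familiar facts about central isometries \cite[Chapter~II.6]{BH}. Our contribution
is the way these are combined in the proof of Proposition~\ref{prop:key}, which we
have not seen elsewhere.

Section~\ref{sec:setup} gives the definitions, the theorem and the commutator
formula. Section~\ref{sec:proof} contains the proof, and
Section~\ref{sec:conclusion} comments on its scope.

\section*{Notations and conventions}

Throughout, $n\ge1$, and the following symbols are used.

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$|x|$, $\langle x,y\rangle$, $\|A\|$
  & Euclidean norm, inner product, operator norm\\
$I$, $e$ & Identity matrix of order $n$, identity map of $\R^n$\\
$\Aff(\R^n)$, $\Isom(\R^n)$
  & Groups of invertible affine maps and of isometries\\
$g=(R_g,t_g)$ & The map $x\mapsto g\cdot x=R_gx+t_g$\\
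$[g,h]$ & The commutator $(hg)^{-1}gh$\\
$\GL(n,\Z)$ & Integer matrices of determinant $\pm1$\\
$T$ & The group $\{(I,z):z\in\Z^n\}$ of integer translations\\
$P$ & The point group $\{R_g:g\in\Gamma\}$ of $\Gamma$\\
$L$ & The group of translations in $\Gamma$, also viewed as a subset of $\R^n$\\
\bottomrule
\end{tabular}
\end{center}

We identify $g$ with the matrix
$\left(\begin{smallmatrix}R_g&t_g\\0&1\end{smallmatrix}\right)$ of order $n+1$, so
that composition is matrix multiplication. Linear spans of affine maps are taken
in this space of matrices. A set $X\subseteq\R^n$ is \emph{relatively dense} if
the function $\dist(\,\cdot\,,X)$ is bounded on $\R^n$.

\section{Geometric and arithmetic descriptions of crystallographic groups}
\label{sec:setup}

\subsection{Definitions and the equivalence theorem}

\begin{definition}[Crystallographic group]\label{def:cryst}
A subgroup $\Gamma\le\Isom(\R^n)$ is \emph{crystallographic} if it is discrete in
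$\Isom(\R^n)$ and the orbit space $\R^n/\Gamma$ is compact.
\end{definition}

\begin{remark}
We use the two conditions in the following form.
\begin{itemize}
\item[(D)] \emph{For each $\rho>0$, only finitely many $g\in\Gamma$ have
$|t_g|\le\rho$.} Otherwise, as $O(n)$ is compact, a sequence of distinct elements
$g_k\in\Gamma$ would converge in $\Isom(\R^n)$. Then $e\ne g_k^{-1}g_{k+1}\to e$,
contrary to discreteness.
\item[(C)] \emph{The orbit $\Gamma\cdot0$ is relatively dense.} Indeed,
$\dist(\,\cdot\,,\Gamma\cdot0)$ is continuous and $\Gamma$-invariant, so it
descends to a continuous function on the compact space $\R^n/\Gamma$.
\end{itemize}
\end{remark}

\begin{definition}[Arithmetic representation, {\cite[Definition~2.5]{HJT}}]
\label{def:arith}
A subgroup $\G\le\Aff(\R^n)$ is an \emph{arithmetic representation} if
\begin{enumerate}
\item $R_g\in\GL(n,\Z)$ and $t_g\in\Q^n$ for all $g\in\G$;
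\item $T\subseteq\G$;
\item $\G/T$ is finite.
\end{enumerate}
\end{definition}

\begin{theorem}[Geometric--arithmetic equivalence]\label{thm:main}
For a subgroup $\Gamma\le\Isom(\R^n)$, the following statements are equivalent.
\begin{enumerate}
\item[\textup{(1)}] $\Gamma$ is crystallographic.
\item[\textup{(2)}] $\G=\alpha\Gamma\alpha^{-1}$ is an arithmetic representation
for some $\alpha\in\Aff(\R^n)$.
\end{enumerate}
When they hold, conjugation by $\alpha$ is an isomorphism $\Gamma\cong\G$.
\end{theorem}

\subsection{The commutator of two isometries}

Let $g=(A,a)$ and $h=(B,b)$ be isometries. From $gh=(AB,Ab+a)$ and
$hg=(BA,Ba+b)$ we obtain
\begin{equation}\label{eq:comm}
[g,h]=\Bigl((BA)^{-1}AB,\ \ (BA)^{-1}\bigl((A-I)b-(B-I)a\bigr)\Bigr).
\end{equation}
For $\rho>0$, define the \emph{size} of $g$ at scale $\rho$ by
\[
\nu_\rho(g)=\max\bigl\{\|A-I\|,\ |a|/\rho\bigr\}.
\]
It vanishes only for $g=e$. The matrix $BA$ is orthogonal, and
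$AB-BA=(A-I)(B-I)-(B-I)(A-I)$. Hence the linear part of $[g,h]$ is within
$2\|A-I\|\,\|B-I\|$ of $I$, and its translation part has length at most
$\|A-I\|\,|b|+\|B-I\|\,|a|$. Therefore
\begin{equation}\label{eq:contract}
\nu_\rho([g,h])\le 2\,\nu_\rho(g)\,\nu_\rho(h)
\qquad\text{for every }\rho>0.
\end{equation}

\section{Proof of the equivalence theorem}\label{sec:proof}

\subsection{Elements with linear part near the identity}\label{sec:small}

In this subsection $\Gamma$ is a crystallographic group, and
\[
S=\bigl\{g\in\Gamma:\ \|R_g-I\|<\tfrac12\bigr\}.
\]

\begin{lemma}\label{lem:dense}
There are $\gamma_1,\dots,\gamma_r\in\Gamma$ with
$\Gamma=S\gamma_1\cup\dots\cup S\gamma_r$, and the set $S\cdot0$ is relatively
dense.
\end{lemma}

\begin{proof}
The set $P\subseteq O(n)$ is totally bounded. So there are
$\gamma_1,\dots,\gamma_r\in\Gamma$ such that each $g\in\Gamma$ satisfies
$\|R_g-R_{\gamma_i}\|<\frac12$ for some $i$. Then $s=g\gamma_i^{-1}$ lies in $S$,
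and
\[
|g\cdot0-s\cdot0|=|s\gamma_i\cdot0-s\cdot0|=|t_{\gamma_i}|.
\]
Thus every point of $\Gamma\cdot0$ is within $\max_i|t_{\gamma_i}|$ of $S\cdot0$,
and (C) applies.
\end{proof}

\begin{lemma}\label{lem:central}
An isometry that commutes with every element of $S$ is a translation.
\end{lemma}

\begin{proof}
Let $(B,b)$ be such an isometry. By \eqref{eq:comm}, every $(A,a)\in S$ satisfies
\[
|(B-I)a|=|(A-I)b|\le\tfrac12|b|.
\]
The linear map $B-I$ is thus bounded on the relatively dense set $S\cdot0$. Hence
it is bounded on $\R^n$, and so it is zero.
\end{proof}

\begin{proposition}\label{prop:key}
Any two elements of $S$ commute. Consequently, $S=L$.
\end{proposition}

\begin{proof}
Choose finitely many elements of $S$ that span the finite-dimensional space
$\spn S$. Fix $\rho$ so large that all of them belong to
\[
U=\bigl\{g\in\Gamma:\ \nu_\rho(g)<\tfrac12\bigr\}
 =\bigl\{g\in S:\ |t_g|<\tfrac\rho2\bigr\}.
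\]
Then $S\subseteq\spn U$, and $U$ is finite by (D). Since matrix multiplication is
bilinear, it suffices to show that any two elements of $U$ commute.

Suppose not. Among the noncommuting pairs in $U$, choose $g=(A,a)$ and $h=(B,b)$
so that $c=[g,h]\ne e$ has the least size. By \eqref{eq:contract}, we have
$c\in U$ and
\[
\nu_\rho([k,c])\le2\,\nu_\rho(k)\,\nu_\rho(c)<\nu_\rho(c)
\qquad\text{for all }k\in U.
\]
Minimality forces $[k,c]=e$. So $c$ commutes with $U$, and therefore with
$S\subseteq\spn U$. By Lemma~\ref{lem:central}, $c=(I,v)$ for some $v\in\R^n$.

As $c$ commutes with $g$ and $h$, we have $Av=Bv=v$. Since $A$ and $B$ are
orthogonal, also $A^{\mathsf T}v=B^{\mathsf T}v=v$. Now \eqref{eq:comm} gives
$v=BAv=(A-I)b-(B-I)a$, whence
\[
|v|^2=\bigl\langle(A^{\mathsf T}-I)v,\,b\bigr\rangle
     -\bigl\langle(B^{\mathsf T}-I)v,\,a\bigr\rangle=0.
\]
This contradicts $c\ne e$ and proves the first assertion. Lemma~\ref{lem:central}
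now gives $S\subseteq L$, and $L\subseteq S$ by definition.
\end{proof}

\begin{corollary}[Bieberbach's first theorem]\label{cor:bieberbach}
The subgroup $L$ has finite index in $\Gamma$, and $L=E\Z^n$ for some
$E\in\GL(n,\R)$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:key} and Lemma~\ref{lem:dense}, finitely many cosets of
$L$ cover $\Gamma$, and $L$ is relatively dense in $\R^n$. In particular $L$ lies
in no hyperplane, so it contains a basis of $\R^n$. Let $L_0$ be the integer span
of this basis. Each coset of $L_0$ in $L$ meets the bounded parallelepiped
spanned by the basis, so $q=[L:L_0]$ is finite by (D). Hence
$L\subseteq q^{-1}L_0\cong\Z^n$, and $L$ is free abelian of rank at most $n$. As
$L$ spans $\R^n$, a $\Z$-basis of $L$ is a basis of $\R^n$. Take its vectors as
the columns of $E$.
\end{proof}

\subsection{The two implications of Theorem~\ref{thm:main}}

\noindent\textbf{(1)$\Rightarrow$(2).}
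Let $L=E\Z^n$ be as in Corollary~\ref{cor:bieberbach}, and put $m=[\Gamma:L]$. The
subgroup $L$ is the kernel of $g\mapsto R_g$, so it is normal and $m=|P|$. Since
$g(I,\ell)g^{-1}=(I,R_g\ell)$, normality gives $R_gL=L$ for all $g\in\Gamma$.

Take representatives $g_1,\dots,g_m$ of $\Gamma/L$, and let $p$ be the centroid of
the points $g_i\cdot0$. Each $g\in\Gamma$ permutes the cosets of $L$, so
$gg_i\cdot0=g_{\sigma(i)}\cdot0+\ell_i$ for a permutation $\sigma$ and vectors
$\ell_i\in L$. Affine maps preserve centroids, and therefore
\[
g\cdot p-p=\frac1m\sum_{i=1}^m\ell_i\in\frac1mL .
\]
Define $\alpha\cdot x=E^{-1}(x-p)$. Then
\[
\alpha g\alpha^{-1}=\bigl(E^{-1}R_gE,\ \ E^{-1}(g\cdot p-p)\bigr).
\]
The linear part maps $\Z^n$ onto itself, so it lies in $\GL(n,\Z)$. The
translation part lies in $\frac1m\Z^n\subseteq\Q^n$. Finally,
$\alpha L\alpha^{-1}=T$, so $T$ is a subgroup of index $m$ in
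$\G=\alpha\Gamma\alpha^{-1}$. This verifies Definition~\ref{def:arith}.

\medskip
\noindent\textbf{(2)$\Rightarrow$(1).}
The subgroup $\alpha^{-1}T\alpha$ has finite index in $\Gamma$ and consists of the
translations by the lattice $\Lambda=R_\alpha^{-1}\Z^n$. The compact set
$R_\alpha^{-1}[0,1]^n$ therefore maps onto $\R^n/\Gamma$, so this quotient is
compact. Moreover, $\Gamma$ is a finite union of cosets of the form
$\{(R,t+\lambda):\lambda\in\Lambda\}$. Each of them has only finitely many
elements in the neighborhood $\{g:|t_g|<1\}$ of $e$. Hence $e$ is isolated in
$\Gamma$, and $\Gamma$ is discrete. The theorem follows. \qed

\begin{remark}
In the coordinates constructed above, $|P|$ is a common denominator of all
translation parts. Hence the grid $N^{-1}\Z^n$ is $\G$-invariant whenever $|P|$
divides $N$. These are admissible grids in the sense of \cite{HJT}, with zero
shift.
\end{remark}

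\section{Conclusion and outlook}\label{sec:conclusion}

We have proved the geometric--arithmetic equivalence in every dimension directly
from the definitions. Bieberbach's first theorem, on which the proof in
\cite{HJT} depends, has been reduced to two short lemmas and one minimal choice.
The Fourier reduction formulas and algorithms of \cite{HJT} take the arithmetic
representation as their input, and we have not revisited them.

Cocompactness enters the argument of Section~\ref{sec:small} only through (C),
but it cannot be dropped. For the discrete cyclic group generated by a screw
motion of $\R^3$ through a small nonzero angle, Lemma~\ref{lem:central} and the
equality $S=L$ both fail. The elements of $S$ are nevertheless known to commute in
every discrete group of Euclidean isometries \cite{Oliver}. It would be
interesting to obtain this more general statement by an equally short argument.

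\end{document}
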